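# The loss function determines the complexity of convex composite minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations of a smooth map $c$, and products with its Jacobian, are needed to find a nearly stationary point of $h(c(x))$ when the convex function $h$ is prescribed. The dimensions are unrestricted, and the Jacobian is bounded and Lipschitz in the operator norm. When $h$ is an average of copies of an arbitrary nonaffine Lipschitz convex loss, we determine the complexity up to absolute constants, for all small accuracies $\varepsilon$ and all randomized methods. The answer is a formula in the modulus of smoothness of the loss. It shows that the $\varepsilon^{-3}$ rate of Drusvyatskiy and Paquette is optimal for every nondifferentiable loss, that the rate is $\varepsilon^{-2}$ exactly when the loss has a Lipschitz gradient, and that every intermediate exponent occurs. For the normalized $\ell_p$-norm of a residual, with $1\le p\le2$, the optimal rate is $\varepsilon^{-(1+2/p)}$.

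**Key words.** Composite minimization, lower complexity bounds, prox-linear method, smoothing, modulus of smoothness, randomized algorithms

**AMS Subject Classification.** *Primary* 90C60; *Secondary* 90C26, 90C30.

## 1 Introduction

This paper concerns the *composite optimization problem*
$$\min_x\ F(x):=g(x)+h(c(x)),\tag{1.1}$$
where $g$ is closed and convex, $h$ is convex and $L$-Lipschitz, and the Jacobian of $c$ is $\beta$-Lipschitz with operator norm at most $B$. Set $\mu:=L\beta$, and let $\Delta$ bound the initial gap $F(x_0)-\inf F$.

Drusvyatskiy and Paquette [6] combined smoothing, the prox-linear method, and a fast gradient method. They showed that a point whose prox-gradient has norm at most $\varepsilon$ can be found with
$$\widetilde{\mathcal O}\big(L^2\beta B\Delta/\varepsilon^{3}\big)\tag{1.2}$$
Jacobian-vector products. When $\nabla h$ is $L_h$-Lipschitz, they obtained the estimate $\widetilde{\mathcal O}(B\sqrt{L_h\mu}\,\Delta/\varepsilon^2)$.

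In the applications listed in [6], the two functions $h$ and $c$ play different roles. The map $c$ is complicated and expensive. The function $h$ is simple and is chosen by the user, for example as the $\ell_1$-norm, the Euclidean norm, or a sum of Huber functions. A lower bound for a specially designed $h$ would say little about these problems. We therefore fix the loss and let only $c$ be adversarial. Our contributions are the following.

1. **(Complexity of every averaged loss)** Let $h(z)=\frac1m\sum_i\varphi(z_i)$, where $\varphi$ is any nonaffine convex function with Lipschitz constant $L$. Let $r_\varphi$ be the inverse of its second-order modulus of smoothness. Theorem 3.1 shows that, for small $\varepsilon$, the optimal number of calls to $c$ and its Jacobian is
$$\Theta\left(\frac{\mu\Delta}{\varepsilon^2}+\frac{B\Delta}{\varepsilon\cdot r_\varphi(\varepsilon^2/\mu)}\right).$$
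The constants do not depend on $\varphi$. The lower bound holds for all randomized methods, with $g=0$.

2. **(Smoothing is optimal for each such loss)** The upper bound is attained by the strategy of [6], once the Moreau envelope is replaced by a smoothing adapted to $\varphi$. In particular, (1.2) is optimal up to its logarithm already for the absolute loss, and so is the smooth estimate for the Huber loss.

3. **(Norms of residuals)** For the normalized $\ell_p$-norm, with $1\le p\le 2$ and $g=0$, Theorem 3.2 gives the complexity
$$\Theta\left(\frac{\beta\Delta}{\varepsilon^2}+\frac B\varepsilon\Big(\frac{\beta\Delta}{\varepsilon^2}\Big)^{1/p}\right)$$
for small $\varepsilon$. All these norms are nonsmooth, but the exponent in (1.2) is optimal only for $p=1$.

Three features of the model should be kept in mind. Computations with $g$ and $h$ are free. The hard instances have very large dimension, exponential in the number of calls. Finally, the assumptions on $\nabla c$ are the operator norm bounds of [6, Sections 3–6], rather than the stronger row-by-row bounds of [6, Section 7].

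The term $\mu\Delta/\varepsilon^2$ is familiar from smooth minimization [3], and from Gauss–Newton methods that see the whole Jacobian [17]. The closest lower bounds concern min-max problems. These include the nonconvex-strongly-concave bounds of [7, 18], the deterministic $\varepsilon^{-3}$ bounds for nonconvex-concave problems [11, 14], and the randomized finite-sum bounds of [15]. There the adversary chooses the entire saddle function, so the results do not address a prescribed $h$. Li and Pan [8] prove an $\varepsilon^{-4}$ bound for weakly convex functions given as black boxes. Optimal matrix-vector complexities for structured convex Hölder-smooth problems appear in [16]. An $\varepsilon^{-2}$ upper bound for the *squared* Euclidean residual, whose stationarity measure is different, appears in [10]. We know of no earlier result that determines the complexity of (1.1) loss by loss.

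Our construction borrows several ideas. Randomly rotated nonconvex chains come from [3]. Separating their links by long linear paths is as in [9, 13]. The radial cutoff is from [5], as used in [8]. Hiding a low-rank matrix in Gaussian noise is from [12]. A prescribed loss can be accommodated because an averaged loss is almost radial on a random subspace, as in Dvoretzky's theorem. Our instance is designed so that only one value of this radial profile matters.

The paper is organized as follows. Section 2 fixes notation, and Section 3 states the main results. Section 4 proves the upper bound by smoothing. Section 5 constructs the hard instances. Section 6 applies them to averaged losses, and Section 7 treats $\ell_p$-norms.

## 2 Notation

We write $\operatorname{lip}(\cdot)$ for the least Lipschitz constant, $f^\star$ for the Fenchel conjugate, and $w_+$ for the entrywise positive part. All constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

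A function $E$ is *$1$-weakly convex* if $E+\frac12\|\cdot\|^2$ is convex. For such a finite function, the Moreau envelope $f(x)=\min_z\{E(z)+\|z-x\|^2\}$ is $C^1$-smooth. The minimizer $z$ is unique, and
$$\nabla f(x)=2(x-z)\in\partial E(z),\qquad \operatorname{lip}(\nabla f)\le2.\tag{2.1}$$
The last estimate follows by expanding $\|x-x'\|^2$ and using $\langle\nabla f(x)-\nabla f(x'),z-z'\rangle\ge-\|z-z'\|^2$.

The *modulus of smoothness* of a Lipschitz convex function $\varphi$ is
$$\omega_\varphi(r):=\sup\{\varphi(z+e)+\varphi(z-e)-2\varphi(z):\ z\text{ arbitrary},\ \|e\|\le r\}.$$

**Lemma 2.1 (Properties of the modulus).** *For all $r>0$ and $s\geq0$,*
$$\omega_\varphi(s)\le 2(1+s^2/r^2)\,\omega_\varphi(r).\tag{2.2}$$
*If $\varphi$ is not affine, then $\omega_\varphi$ is an increasing bijection of $[0,\infty)$. Its inverse $r_\varphi$ satisfies $r_\varphi(C\delta)\le Cr_\varphi(\delta)$ for $C\ge1$.*

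*Proof.* For a unit vector $e$, the function $r\mapsto\varphi(z+re)+\varphi(z-re)-2\varphi(z)$ is even, convex, and zero at the origin. Hence $\omega_\varphi$ is finite, convex and nondecreasing, with $\omega_\varphi(0)=0$.

A second difference with step $ne$ is a sum of $n^2$ second differences with step $e$. Thus $\omega_\varphi(s)\le\lceil s/r\rceil^2\omega_\varphi(r)$, which gives (2.2). By (2.2), the modulus is either identically zero or positive on $(0,\infty)$. The remaining claims follow from convexity. ∎

## 3 The problem class and the main results

We equip the range $(\mathbf R^k)^m$ of $c$ with the normalized norm $\|z\|^2=\frac1m\sum_i\|z_i\|^2$. This convention does not affect the products $L\beta$ and $LB$. An *instance* is a $C^1$-smooth map $c\colon\mathbf R^d\to(\mathbf R^k)^m$ satisfying
$$\operatorname{lip}(\nabla c)\le\beta,\qquad\sup_x\|\nabla c(x)\|_{\rm op}\le B,\qquad F(0)-\inf F\le\Delta .$$
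A method knows $g$, $h$ and all the constants. One *call* returns one of $c(x)$, $\nabla c(x)v$ or $\nabla c(x)^*w$, for arguments of the method's choice. Queries and the output may be any measurable functions of earlier answers and a random seed.

### 3.1 The prox-gradient

Define the prox-linear model, the prox-gradient, and the model decrease by
$$F(z;x):=g(z)+h\big(c(x)+\nabla c(x)(z-x)\big)+\tfrac\mu2\|z-x\|^2,$$
$$\mathcal G(x):=\mu\big(x-\operatorname{argmin}F(\cdot\,;x)\big),\qquad \mathcal D(x):=F(x)-\min F(\cdot\,;x).$$
By [6, Lemma 3.2] and strong convexity, respectively,
$$F(z)\le F(z;x)\qquad\text{and}\qquad\|\mathcal G(x)\|^2\le2\mu\,\mathcal D(x).\tag{3.1}$$
We also use the following consequence of [6, Theorem 4.5]. If $\|\mathcal G(x)\|\le\varepsilon$, then some point $\hat x$ satisfies
$$\|\hat x-x\|\le2\varepsilon/\mu\qquad\text{and}\qquad\operatorname{dist}(0;\partial F(\hat x))\le4\varepsilon.\tag{3.2}$$

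### 3.2 Main results

Fix an outer function $h$ for each $m$, and take $g=0$. Let $\mathcal N(\varepsilon)$ be the least $N$ with the following property. For all $d$ and $m$, some randomized method makes at most $N$ calls and, on every instance, returns with probability at least $1/2$ a point with $\|\mathcal G(x)\|\le\varepsilon$.

We work in the range
$$\frac{\mu\Delta}{\varepsilon^2}\ge C_0,\qquad\Big(\frac{LB}\varepsilon\Big)^2\ge C_0\log\frac{\mu\Delta}{\varepsilon^2},\qquad C_0:=10^{13}.\tag{3.3}$$
For any fixed positive data, (3.3) holds for all small $\varepsilon$. We make no attempt to optimize constants.

**Theorem 3.1 (Averaged losses).** *Let $\varphi\colon\mathbf R^k\to\mathbf R$ be convex and not affine, with $L=\operatorname{lip}(\varphi)<\infty$. Let $h(z)=\frac1m\sum_{i=1}^m\varphi(z_i)$. In the range (3.3),*
$$\boxed{\ \mathcal N(\varepsilon)=\Theta\left(\frac{\mu\Delta}{\varepsilon^2}+\frac{B\Delta}{\varepsilon\cdot r_\varphi(\varepsilon^2/\mu)}\right).}$$
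*The upper bound is attained by a deterministic method, which also allows any closed convex $g$.*

**Theorem 3.2 (Norms of residuals).** *Let $1\le p\le2$ and $h(z)=(\frac1m\sum_{i=1}^m|z_i|^p)^{1/p}$, so that $L=1$. In the range (3.3),*
$$\boxed{\ \mathcal N(\varepsilon)=\Theta\left(\frac{\beta\Delta}{\varepsilon^2}+\frac B\varepsilon\Big(\frac{\beta\Delta}{\varepsilon^2}\Big)^{1/p}\right).}$$
*The upper bound is attained by a deterministic method, which also allows $g$ to be the indicator of a closed convex set.*

### 3.3 Examples

Rates stated in terms of $\varepsilon$ alone refer to $\varepsilon\to0$, with the loss and all other data fixed.

**Example 3.1 (Nondifferentiable losses).** For $\varphi=L|\cdot|$ we have $\omega_\varphi(r)=2Lr$, and hence $\mathcal N(\varepsilon)=\Theta(L^2\beta B\Delta/\varepsilon^3)$. More generally, one point of nondifferentiability makes $\omega_\varphi(r)$ of order $r$, and so forces the rate $\varepsilon^{-3}$.

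For scalar losses the converse holds. If $\varphi$ is differentiable, then $\varphi'$ is bounded, monotone and continuous, hence uniformly continuous. Thus $\omega_\varphi(r)=o(r)$ and $\mathcal N(\varepsilon)=o(\varepsilon^{-3})$.

**Example 3.2 (Smooth losses).** The rate is $\varepsilon^{-2}$ if and only if $\omega_\varphi(r)=\mathcal O(r^2)$ as $r\to0$. This is equivalent to Lipschitz continuity of $\nabla\varphi$; for the less obvious implication, let $r\to0$ in Lemma 4.1 below.

For the Huber loss with $\varphi'(t)=\max\{-1,\min\{1,t/\kappa\}\}$, the modulus has order $\min\{r,r^2/\kappa\}$. Therefore, uniformly in $\kappa$,
$$\mathcal N(\varepsilon)=\Theta\Big(\frac\Delta{\varepsilon^2}\Big(\beta+B\min\Big\{\frac\beta\varepsilon,\sqrt{\frac\beta\kappa}\Big\}\Big)\Big).$$

**Example 3.3 (Intermediate exponents).** For $1<p<2$, let $\varphi(t)=\int_0^{|t|}\min\{1,s^{p-1}\}\,ds$. Its modulus has order $r^p$ near zero, so the rate is $\varepsilon^{-(1+2/p)}$.

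## 4 Smoothing adapted to the loss

In this section $h$ is any convex $L$-Lipschitz function. The link between moduli of smoothness and smooth approximation is classical [4]. We need a dimension-free version, which follows from the convex envelope of parabolas used in [1].

**Lemma 4.1 (Smoothing).** *If $\omega_h(r)\le\delta$ with $r,\delta>0$, then there is a smooth convex function $\tilde h$ with $h-2\delta\le\tilde h\le h$ and $\operatorname{lip}(\nabla\tilde h)\le4\delta/r^2$.*

*Proof.* For each $y$, choose $v_y\in\partial h(y)$ and set
$$q_y(z):=h(y)+\langle v_y,z-y\rangle+\tfrac{2\delta}{r^2}\|z-y\|^2.$$
Convexity gives
$$h(z)-h(y)-\langle v_y,z-y\rangle\le h(z)+h(2y-z)-2h(y).$$
Hence $q_y\ge h-2\delta$ by (2.2). Also $q_y(y)=h(y)$. It follows that
$$h^\star\le\sup_yq_y^\star\le h^\star+2\delta.$$
The middle function is closed and $\frac{r^2}{4\delta}$-strongly convex. Take $\tilde h$ to be its conjugate. ∎

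For the rest of the section, set $\delta:=\varepsilon^2/(32\mu)$.

**Lemma 4.2 (One inexact step).** *Suppose $\omega_h(r)\le\delta$. Given $x\in\operatorname{dom}g$, at most $1+2\lceil B\varepsilon/(\mu r)\rceil$ calls suffice to find a point $x^+$ with*
$$F(x^+)\le F(x)-\tfrac12\mathcal D(x)+2\delta.$$

*Proof.* Let $\tilde F(\cdot\,;x)$ be the model with $\tilde h$ in place of $h$, and let $\tilde z$ be its minimizer. The term involving $\tilde h$ has an $S$-Lipschitz gradient, where $S=4\delta B^2/r^2$.

Run the fast proximal gradient method on this model, starting at $x$. After the initial evaluation of $c(x)$, each iteration costs two calls. The error after $j$ iterations is at most $2S\|x-\tilde z\|^2/j^2$ [2, Theorem 4.4]. For $j=\lceil B\varepsilon/(\mu r)\rceil$, the resulting point satisfies
$$\tilde F(x^+;x)-\tilde F(\tilde z;x)\le\tfrac\mu4\|x-\tilde z\|^2\le\tfrac12\big(\tilde F(x;x)-\tilde F(\tilde z;x)\big).$$
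Using (3.1) and Lemma 4.1, we conclude
$$F(x^+)\le\tilde F(x^+;x)+2\delta\le\tfrac12\big(F(x)+\min F(\cdot\,;x)\big)+2\delta.\qquad∎$$

> **Algorithm 1: Prox-linear method with adapted smoothing**
>
> **Initialize:** $x=0$.
>
> **Step:** Compute $x^+$ as in Lemma 4.2. If $F(x^+)\ge F(x)-2\delta$, return $x$. Otherwise replace $x$ by $x^+$ and repeat.

*Proof of the upper bound in Theorem 3.1.* Algorithm 1 takes at most $1+\Delta/(2\delta)$ steps. Its output satisfies $\mathcal D(x)\le8\delta$, and hence $\|\mathcal G(x)\|\le\varepsilon$ by (3.1).

Averaging (2.2) over the $m$ components gives $\omega_h\le4\omega_\varphi$. We may therefore use $r=r_\varphi(\delta/4)\ge r_\varphi(\varepsilon^2/\mu)/128$. Multiplying the number of steps by the cost of a step proves the bound. ∎

## 5 A family of hard instances

Fix integers $T,K\ge1$, and set
$$n:=T(2K+1),\qquad\gamma:=\sqrt{\lceil\log_2(2T)\rceil}.$$
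Split a vector $y\in\mathbf R^n$ into $T$ consecutive blocks of length $2K+1$. Denote the first coordinate of block $j$ by $a_j$ and the last by $b_j$.

A nonconvex function will lead from $b_j$ to $a_{j+1}$. The only route from $a_j$ to $b_j$ will be a linear map, which has to be explored one coordinate at a time. The loss will rule out stationarity whenever $a_j$ and $b_j$ disagree.

### 5.1 A chain with small Lipschitz constant

The chain in [3] has Lipschitz constant of order $\sqrt T$, which would restrict us to $\Delta=\mathcal O(LB^2/\beta)$. The one below has Lipschitz constant of order $\sqrt{\log T}$. Li and Pan [8] reach a comparable range of parameters by a Lipschitz envelope.

For a vector $w$ of any length, define
$$Q(w):=\max\{\langle v,w\rangle-\tfrac12\|v\|^2:\ v\ge0,\ \|v\|\le\gamma\}.$$
This convex function has the $1$-Lipschitz gradient $\min\{1,\gamma/\|w_+\|\}\,w_+$. It equals $\frac12\|w_+\|^2$ when $\|w_+\|\le\gamma$, and it always lies between $\|w_+\|-\frac12$ and $\gamma\|w_+\|$.

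Let $\sigma$ be the $C^1$ function that vanishes on $(-\infty,-3]$ and has the following derivative: $\sigma'=\frac1{16}$ on $[-2,4]$, $\sigma'=0$ outside $(-3,5)$, and $\sigma'$ is affine on the two remaining intervals. Then $0\le\sigma<\frac12$. Set
$$\Psi_j(y):=T+2-j-\sigma(a_j)-Q(b_j-1,\dots,b_T-1)\quad(j\le T),\qquad\Psi_{T+1}:=1,$$
$$\Psi(y):=\max_{j\le T+1}\Psi_j(y)+Q(-a_1-1,\dots,-a_T-1).$$
The function $\Psi$ is $1$-weakly convex and $3\gamma$-Lipschitz, and it satisfies $1\le\Psi(y)\le T+1+\gamma\|y\|$.

Let $Z_j$ denote the set of coordinates $b_j,a_{j+1},b_{j+1},\dots,a_T,b_T$. Let $\Psi^{j}(y)$ be the value of $\Psi$ after these coordinates are set to zero.

**Lemma 5.1 (Properties of the chain).** *Let $y\in\mathbf R^n$ and $\xi\in\partial\Psi(y)$.*

1. *If the coordinates of $y$ in $Z_j$ lie in $(-1,1)$, then $\Psi=\Psi^j$ near $y$.*
2. *The vector $\xi$ is entrywise nonpositive and is supported on the coordinates $a_j,b_j$. Moreover $\langle\xi,y\rangle\ge-(T+5)\sqrt{2T}\,\|\xi\|$.*
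3. *If $\|\xi\|\le\frac1{50}$ and $b_T<2$, then $\Psi(y)\le T+\frac32$, and $a_j-b_j\ge2$ for some $j$.*

*Proof.* (1) On the stated open set, $\Psi_j>T+1-j\ge\Psi_l$ for all $l>j$. The pieces $\Psi_1,\dots,\Psi_j$ and the last term of $\Psi$ do not depend there on the coordinates in $Z_j$.

(2) The vector $\xi$ is the gradient of the last term of $\Psi$ plus a convex combination $\sum_j\theta_j\nabla\Psi_j(y)$ over the active indices. All these summands are entrywise nonpositive and supported on the coordinates $a_j,b_j$.

Set $R_j:=\|(b_j-1,\dots,b_T-1)_+\|$. An active index $j\le T$ has $\Psi_j\ge1$, and hence $R_j\le T+\frac12$. Consequently $\xi_i\ne0$ implies $y_i\le T+5$. The inequality follows, since $\|\xi\|_1\le\sqrt{2T}\|\xi\|$.

(3) Because the summands have one sign, $\|\xi\|$ is at least the norm of any partial sum. In particular, $\|(-a_1-1,\dots,-a_T-1)_+\|<1$. This gives the bound on $\Psi$ and shows that all $a_j>-2$.

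Suppose that $a_j-b_j<2$ for all $j$. Since $b_T<2$, we have $\Psi_T>1$, so the index $T+1$ is inactive. One of the following three groups of active indices therefore carries weight at least $\frac13$.

- *Indices with $R_j<1$.* Here $T+1-j<\Psi_j\le T+2-j$, so only one such index is active. It has $b_j<2$, and hence $a_j\in(-2,4)$. Thus $\|\xi\|\ge\frac13\sigma'(a_j)=\frac1{48}$.
- *Indices with $1\le R_j\le\gamma$.* For two such indices $j\le l$, we have $\langle\nabla\Psi_j,\nabla\Psi_l\rangle\ge R_l^2\ge1$. Thus $\|\xi\|\ge\frac13$.
- *Indices with $R_j>\gamma$.* For two such indices $j\le l$, we have $\langle\nabla\Psi_j,\nabla\Psi_l\rangle\ge\gamma^2R_l/R_j$. The values $R_j$ lie in $(1,2T]$, which is covered by $\gamma^2$ dyadic intervals. The inner products are at least $\gamma^2/2$ within an interval and are nonnegative across intervals. Cauchy–Schwarz gives $\|\xi\|^2\ge\frac{\gamma^2}2\cdot\frac1{9\gamma^2}=\frac1{18}$.

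Each case contradicts $\|\xi\|\le\frac1{50}$. ∎

### 5.2 The linear links

**Lemma 5.2 (A weighted path).** *There is a symmetric tridiagonal matrix $M\in\mathbf R^{n\times n}$ with the following properties.*

1. *$\|M\|_{\rm op}\le2K$.*
2. *$|a_j-b_j|\le\|My\|$ and $\operatorname{dist}(y;\ker M)\le\sqrt2\|My\|$, for all $y$ and $j$.*
3. *For every subgradient $\xi$ of $\Psi$, some unit vector $w\in\ker M$ satisfies $\langle\xi,w\rangle\ge\|\xi\|/\sqrt3$.*

*Proof.* Set $\pi_0=\pi_K=1$, and $\pi_i=K^{-1/2}$ for $0<i<K$. Define $D\colon\mathbf R^{K+1}\to\mathbf R^K$ by
$$(Ds)_i=\sqrt K\,\big(s_{i-1}/\pi_{i-1}-s_i/\pi_i\big),\qquad i=1,\dots,K.$$
Then $\|D\|_{\rm op}\le2K$, $D\pi=0$, and $\|\pi\|^2<3$. Cauchy–Schwarz gives $|s_i/\pi_i-s_0|\le\|Ds\|$ for each $i$. Hence
$$|s_K-s_0|\le\|Ds\|\qquad\text{and}\qquad\|s-s_0\pi\|\le\sqrt2\|Ds\|.$$
In particular, the nonzero singular values of $D$ are at least $1/\sqrt2$.

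Label the coordinates of a block as $s_0,s_1',s_1,\dots,s_K',s_K$. Let $M$ act on each block by $(s,s')\mapsto(D^*s',Ds)$. This matrix is symmetric and tridiagonal, and it satisfies (1) and (2).

For (3), assume $\xi\ne0$, and let $\xi^j$ be the sum of the two end coordinates of $\xi$ in block $j$. These have the same sign, so $\sum_j(\xi^j)^2\ge\|\xi\|^2$. Take the kernel vector whose $j$th block is $(s,s')=(\xi^j\pi,0)$, and normalize it. ∎

### 5.3 The random instance

Let $d\ge2n$. Let $U\in\mathbf R^{d\times n}$ be uniformly distributed among matrices with orthonormal columns $u_1,\dots,u_n$. Let $W$ be an independent symmetric Gaussian matrix. Its entries on and above the diagonal are independent and centered, with variance $2/d$ on the diagonal and $1/d$ off it.

For parameters $R>0$ and $\nu\in(0,\frac13]$, define
$$A:=UMU^*+\nu W,$$
$$E(z):=\max\{\Psi(U^*z),\,3\gamma\|z\|-R\},\qquad f(x):=\min_z\{E(z)+\|z-x\|^2\}.$$
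By (2.1),
$$f\ge1,\qquad f(0)\le T+1,\qquad\|\nabla f\|\le3\gamma,\qquad\operatorname{lip}(\nabla f)\le2.\tag{5.1}$$

We take $R>T+3\gamma$, and larger still where indicated, depending only on $T$. The first piece of $E$ is then active only where $\|z\|<R$. The second is active only where $\|z\|\ge R/(3\gamma)$. If $z$ is the minimizer defining $f(x)$, then $\|x-z\|\le\frac32\gamma$ and
$$\nabla f(x)=3\gamma\theta\frac z{\|z\|}+(1-\theta)U\xi,\qquad\xi\in\partial\Psi(U^*z),\quad\theta\in[0,1].\tag{5.2}$$
An inactive piece receives zero weight in (5.2), and its term is omitted.

**Lemma 5.3 (A test direction).** *Let $R$ be large enough. For each $x$ there is a vector $e=Uw+\alpha x$, with $w\in\ker M$ a unit vector and $\alpha\ge0$, such that $\|e\|\le3$ and*
$$\langle\nabla f(x),e\rangle\ge\tfrac12\big(3\gamma\theta+(1-\theta)\|\xi\|\big)\ge\tfrac12\|\nabla f(x)\|.$$

*Proof.* Take $w$ from Lemma 5.2(3). If $\theta=0$, set $e=Uw$.

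Otherwise $\|z\|\ge R/(3\gamma)$. For large $R$, the bound on $\|x-z\|$ and Lemma 5.1(2) give
$$\Big\langle\frac z{\|z\|},\frac x{\|x\|}\Big\rangle\ge0.99,\qquad\Big\langle U\xi,\frac x{\|x\|}\Big\rangle\ge-0.01\|\xi\|.$$
Set $e=Uw+2x/\|x\|$. Then
$$\langle\nabla f(x),e\rangle\ge0.98\cdot3\gamma\theta+(3^{-1/2}-0.02)(1-\theta)\|\xi\|.\qquad∎$$

Let $f^j$ be defined like $f$, with $\Psi^j$ in place of $\Psi$.

**Lemma 5.4 (Truncation).** *Suppose that $\|x\|>2R$, or that $|\langle u_i,x\rangle|<1$ for all $i\in Z_j$. Then $f$ and $f^j$ have the same value and gradient at $x$.*

*Proof.* Let $z$ be the minimizer defining $f^j(x)$. We claim that $E$ agrees with its truncated version near $z$.

In the first case $\|z\|>R$, so both functions equal the radial piece near $z$. In the second case, optimality gives $2(x-z)=\alpha z+U\xi$, where $\alpha\ge0$ and $\xi$ vanishes on $Z_j$. Hence $|\langle u_i,z\rangle|\le|\langle u_i,x\rangle|<1$ for $i\in Z_j$, and Lemma 5.1(1) applies.

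Thus $z$ is a local minimizer of the strongly convex function $E+\|\cdot-x\|^2$. It is therefore the global minimizer, and (2.1) completes the proof. ∎

### 5.4 Interlude: what a randomized method can learn

An *$(f,A)$-call* submits a pair $(x,q)$ and receives $(f(x),\nabla f(x),Aq)$. The purpose of the noise $\nu W$ is to prevent a product $Aq$ from revealing the later columns of $U$. The argument follows the approach of [12].

**Lemma 5.5 (The last coordinate stays hidden).** *Fix $T,K,R,\nu$. Let $\bar x$ be the output of a randomized method that makes fewer than $n$ such calls. As $d\to\infty$, with probability tending to one uniformly over methods, either $\|\bar x\|>2R$ or $|\langle u_n,\bar x\rangle|<\frac12$.*

*Proof.* Condition on the seed. We may assume that there are exactly $n-1$ calls $(x_t,q_t)$, and we set $x_n:=\bar x$. By linearity, we may also assume that the vectors $q_t$ are orthonormal.

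Consider a modified run, in which call $t$ is answered with $f^j$ in place of $f$, where $j$ is the block containing coordinate $t$. This function depends only on $u_1,\dots,u_t$, and all indices in $Z_j$ are at least $t$. The products $\rho_t:=Aq_t$ are still answered correctly. In the modified run, $x_t$ and $q_t$ are functions of $(u_{<t},\rho_{<t})$.

Define the conditional mutual information
$$I_t:=I(U;\rho_{\le t}\mid u_{\le t}),\qquad I_0=0.$$

Let $v$ be any function of $(u_{<t},\rho_{<t})$ with $\|v\|\le1$, and let $i\ge t$. Suppose for a moment that $U$ and $\rho_{<t}$ were conditionally independent given $u_{<t}$. Then, given $(u_{<t},\rho_{<t})$, the vector $u_i$ would be uniform on the unit sphere of a subspace of dimension at least $d/2$. Comparison with Gaussian moments would give $\mathbb E\exp(d\langle u_i,v\rangle^2/8)\le\sqrt2$.

We apply the inequality $\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^X$, with $\mathbb Q$ this conditionally independent law. It yields
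$$\mathbb E\langle u_i,v\rangle^2\le8(1+I_{t-1})/d.\tag{5.3}$$

We next bound the information in one product. Condition on $U$ and $\rho_{<t}$. The components of $\rho_t$ along the earlier queries are already known, since $\langle\rho_t,q_l\rangle=\langle q_t,\rho_l\rangle$.

Let $\Pi$ project onto the orthogonal complement of the earlier queries. By orthogonal invariance, the compression of $W$ to that complement retains its Gaussian law (see [12]). Hence $\Pi\rho_t$ is Gaussian, with mean $\Pi UMU^*q_t$ and covariance $\frac{\nu^2}d(\Pi+q_tq_t^*)$.

Compare this law with the Gaussian obtained by setting the coordinates $i\ge t$ of $U^*q_t$ to zero. Since $M$ is tridiagonal, the comparison law depends only on $(u_{\le t},\rho_{<t})$. Conditional mutual information is at most the expected divergence from any such law. Therefore
$$I(U;\rho_t\mid u_{\le t},\rho_{<t})\le\frac{d\,\|M\|_{\rm op}^2}{2\nu^2}\sum_{i\ge t}\mathbb E\langle u_i,q_t\rangle^2\le\frac{16nK^2}{\nu^2}(1+I_{t-1}).$$
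The chain rule also gives $I(U;\rho_{<t}\mid u_{\le t})\le I_{t-1}$. Adding the two estimates and iterating, we obtain
$$1+I_t\le(1+16nK^2/\nu^2)^t.$$
This bound does not depend on $d$.

Now apply (5.3), Markov's inequality and a union bound. With probability tending to one, every $x_t$ with $\|x_t\|\le2R$ satisfies $|\langle u_i,x_t\rangle|<\frac12$ for all $i\ge t$. On this event, Lemma 5.4 and induction show that the modified run coincides with the true one. ∎

### 5.5 Coupling with an outer function

Call a sequence of convex functions $H_d\colon\mathbf R^d\to[0,\infty)$ *asymptotically radial* if the following hold:

- The functions vanish at zero and share a Lipschitz constant $\Lambda$.
- For $u$ uniform on the unit sphere and each $s\ge0$, the value $H_d(su)$ converges in probability to a constant $\bar H(s)$.

The *profile* $\bar H$ is then convex, nonnegative and $\Lambda$-Lipschitz, with $\bar H(0)=0$.

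**Proposition 5.6 (Hardness).** *Let $(H_d)$ be asymptotically radial, let $0<\eta\le\bar H(1)/8$, and set $P(x):=H_d(Ax)$. There are $R$ and $\nu$, independent of $d$, with the following property. Let $\bar x$ be the output of any randomized method making fewer than $n$ $(f,A)$-calls. With probability tending to one as $d\to\infty$, we have $\|A\|_{\rm op}\le3K$, and the following hold for all $x$ and all $v\in\partial P(x)$.*

1. *For all $\alpha,\alpha'\ge0$, we have $\|\alpha\nabla f(x)+\alpha'v\|\ge\frac\alpha6\|\nabla f(x)\|-\alpha'\eta$.*
2. *If $\|x-\bar x\|\le1$ and $\|\nabla f(x)\|\le\frac1{400}$, then*
$$f(x)\le T+2,\qquad P(x)\ge\tfrac12\bar H(1),\qquad\|v\|\ge\tfrac12\bar H(1).$$
3. *If the functions $H_d$ are positively homogeneous and $P(x)\ge10\eta f(x)$, then $\|v\|\ge\frac12\bar H(1)$.*

*Proof.* Take $R$ from Lemma 5.3, and take $\nu\le\frac13$ with $12R\Lambda\nu\le\eta$. With probability tending to one we have $\|W\|_{\rm op}\le3$, and hence $\|A\|_{\rm op}\le3K$.

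For each fixed $y\in\mathbf R^n$, the value $H_d(Uy)$ converges in probability to $\bar H(\|y\|)$. Both are $\Lambda$-Lipschitz in $y$. A finite net therefore shows that the convergence is uniform on bounded sets. Write $s(x):=\|MU^*x\|$. With probability tending to one,
$$|P(x)-\bar H(s(x))|\le\eta\qquad\text{whenever }\|x\|\le2R.\tag{5.4}$$
We work on the intersection of these events with the event of Lemma 5.5.

Let $x^\perp$ denote the orthogonal projection of $x$ onto $U\big((\ker M)^\perp\big)$. Lemma 5.2 gives $\|x^\perp\|\le\sqrt2\,s(x)$.

(1) Take $e$ from Lemma 5.3. Convexity gives $\langle v,x\rangle\ge P(x)-P(0)\ge0$. Since $Mw=0$, we also have
$$\langle v,Uw\rangle\ge-\Lambda\|AUw\|\ge-3\Lambda\nu\ge-\eta.$$
Thus $\langle v,e\rangle\ge-\eta$. Taking the inner product of $\alpha\nabla f(x)+\alpha'v$ with $e$ proves the claim.

(2) In the notation of (5.2), Lemma 5.3 gives $3\gamma\theta+(1-\theta)\|\xi\|\le\frac6{400}$. Hence $\theta\le\frac1{200}$ and $\|\xi\|\le\frac1{50}$. The first piece of $E$ is thus active at $z$, so $\|z\|<R$.

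Since $\|x-z\|\le\frac1{800}$, we get $\|\bar x\|\le2R$. Lemma 5.5 then gives $\langle u_n,z\rangle<2$, which is the condition $b_T<2$ at $U^*z$. Lemma 5.1(3) therefore applies. It yields $f(x)=\Psi(U^*z)+\|x-z\|^2\le T+2$.

The same lemma gives $a_j-b_j\ge2$ at $U^*z$ for some $j$, and hence $a_j-b_j\ge1$ at $U^*x$. By Lemma 5.2, $s:=s(x)\ge1$. Now (5.4) gives $P(x)\ge\bar H(1)-\eta$.

The point $x-x^\perp/s$ also lies in the ball of radius $2R$, and $s(x-x^\perp/s)=s-1$. Convexity of $P$ and of $\bar H$ implies
$$\sqrt2\|v\|\ge P(x)-P(x-x^\perp/s)\ge\bar H(s)-\bar H(s-1)-2\eta\ge\tfrac34\bar H(1).$$

(3) We first note that $f(x)\ge\|x\|/(2R)$. For $\|x\|\le2R$ this follows from $f\ge1$. Otherwise $\|z\|>R$, and $f(x)\ge3\gamma\|z\|-R\ge2\|z\|\ge\|x\|$.

By homogeneity, (5.4) extends to all points, with error $\eta\|x\|/(2R)$. The errors at both $x$ and $x-x^\perp$ are therefore at most $\eta f(x)\le P(x)/10$. Thus $\bar H(1)s(x)\le1.1P(x)$ and $P(x-x^\perp)\le0.1P(x)$. We conclude that
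$$\sqrt2\,s(x)\|v\|\ge\langle v,x^\perp\rangle\ge0.9P(x)\ge\tfrac9{11}\bar H(1)s(x).$$
Since $P(x)>0$, this forces $s(x)>0$, and the claim follows. ∎

## 6 The lower bound for averaged losses

Assume (3.3), and set
$$\tau:=10^6\varepsilon/\mu,\qquad T:=\lfloor\Delta/(\mu\tau^2)\rfloor.$$
Then $T=\Theta(\mu\Delta/\varepsilon^2)$, and the second condition in (3.3) gives
$$\tfrac32\beta\tau\gamma\le B.\tag{6.1}$$

By (3.2), a method fails whenever
$$\operatorname{dist}(0;\partial F(x))>4\varepsilon\quad\text{for all $x$ within distance $\tau$ of its output}.\tag{6.2}$$
In each construction below, with probability tending to one, the random map $c$ is a valid instance and (6.2) holds. By averaging, for large $d$ some fixed valid instance defeats the method with probability greater than $1/2$.

*Proof of the lower bound in Theorem 3.1.* Since $\operatorname{lip}(\varphi)=L$, there is a point $z'$ at which $\varphi$ has a subgradient of norm at least $L/2$. Let $e'$ be the unit vector in its direction. On $(0,\infty)$, all slopes of the convex function $\chi(t):=\varphi(z'+te')$ lie in $[L/2,L]$. We apply Proposition 5.6 twice, with $\eta=10^{-6}$.

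*The first term.* Take $K=1$ and $H_d(y)=3(\sqrt{1+\|y\|^2}-1)$, so that $\bar H(1)\ge1$. When $\|A\|_{\rm op}\le3$, we have $\|\nabla P\|\le9$ and $\operatorname{lip}(\nabla P)\le27$. Let $m=1$ and
$$c(x):=z'+\tfrac{\beta\tau^2}{29}\,(f+P)(x/\tau)\,e'.$$
By (5.1) and (6.1), this is a valid instance. Each call to it can be simulated by two $(f,A)$-calls.

Suppose that the method makes at most $T$ calls, so that the simulation makes fewer than $n=3T$. Within unit distance of the rescaled output, parts (1) and (2) of the proposition give
$$\|\nabla f+\nabla P\|\ge\min\{\tfrac1{2400}-\eta,\ \tfrac12-\tfrac1{400}\}\ge4\cdot10^{-4}.$$
The corresponding subgradients of $F$ have norm at least $\frac{\mu\tau}{58}\cdot4\cdot10^{-4}>4\varepsilon$. Hence $\mathcal N(\varepsilon)\ge T$.

*The second term.* Set
$$r:=2r_\varphi(2\mu\tau^2),\qquad K:=\lfloor B\tau/(3r)\rfloor.$$
We claim that $\mathcal N(\varepsilon)\ge TB\tau/(3r)$. If $K=0$, this follows from the first part, so assume $K\ge1$.

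Since $\omega_\varphi(r/2)=2\mu\tau^2$, there are a point $z''$ and a unit vector $e''$ for which the function
$$\psi(t):=\varphi(z''+te'')+\varphi(z''-te'')-2\varphi(z'')$$
satisfies $\psi(r/2)\ge\mu\tau^2$. This function is even, convex and $2L$-Lipschitz, with $\psi(0)=0$. Define
$$H_d(y):=\frac1{\mu\tau^2d}\sum_{i=1}^d\psi\big(r\sqrt d\,y_i\big).$$
These functions share the Lipschitz constant $2Lr/(\mu\tau^2)$.

Write a uniform unit vector as a normalized Gaussian vector. The law of large numbers then shows that $(H_d)$ is asymptotically radial, with profile $\bar H(s)=\mathbb E\psi(rs|X|)/(\mu\tau^2)$ for a standard normal $X$. Since $\mathbb E|X|\ge\frac12$, Jensen's inequality gives $\bar H(1)\ge1$.

Let $m=3d$. For $i=1,\dots,d$, define
$$c_i(x):=z'+\tfrac{\beta\tau^2}2f(x/\tau)\,e',$$
$$c_{d+i}(x):=z''+\tfrac{r\sqrt d}\tau(Ax)_i\,e'',\qquad c_{2d+i}(x):=z''-\tfrac{r\sqrt d}\tau(Ax)_i\,e''.$$
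Since $A$ is symmetric, one $(f,A)$-call simulates any call to $c$. The objective is
$$F(\tau y)=\tfrac13\chi\big(\tfrac{\beta\tau^2}2f(y)\big)+\tfrac{\mu\tau^2}3P(y)+\tfrac23\varphi(z'').$$

We check that this is a valid instance. By (5.1), $\operatorname{lip}(\nabla c)\le\beta$. Since $P\ge0=P(0)$, the initial gap is at most $\mu\tau^2T/6\le\Delta$. Finally, (6.1) and the choice of $K$ give
$$\|\nabla c(x)\|_{\rm op}^2\le\tfrac13\big(\tfrac32\beta\tau\gamma\big)^2+\tfrac23(3Kr/\tau)^2\le B^2.$$

Every subgradient of $F$ at $\tau y$ has the form
$$\tfrac{\mu\tau}3\big(\alpha\nabla f(y)+v\big),\qquad\alpha\in[\tfrac14,\tfrac12],\quad v\in\partial P(y).$$
Suppose that the method makes fewer than $n$ calls, and that $\tau y$ is within distance $\tau$ of its output.

- If $\|\nabla f(y)\|>\frac1{400}$, part (1) gives $\|\alpha\nabla f(y)+v\|\ge\frac1{9600}-\eta\ge10^{-4}$.
- Otherwise, part (2) gives $\|\alpha\nabla f(y)+v\|\ge\frac12-\frac1{800}$.

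Thus (6.2) holds, and $\mathcal N(\varepsilon)\ge T(2K+1)\ge TB\tau/(3r)$.

Lemma 2.1 gives $r=\mathcal O(r_\varphi(\varepsilon^2/\mu))$. The last bound is therefore $\Omega\big(B\Delta/(\varepsilon\,r_\varphi(\varepsilon^2/\mu))\big)$. Together with $\mathcal N(\varepsilon)\ge T$, this completes the proof. ∎

## 7 Norms of residuals

We now prove Theorem 3.2, where $\mu=\beta$. For $p>1$, the $\ell_p$-norm is nondifferentiable only at the origin, and a descent method takes few steps at small residuals. Accordingly, we let the smoothing depend on the current residual.

### 7.1 The upper bound

For $\lambda>0$, let $\vartheta\colon[0,\infty)\to\mathbf R$ equal $t^{1/p}$ for $t\ge\lambda^p$, and continue it by its tangent line on $[0,\lambda^p]$. This function is concave and nondecreasing, with slope at most $\lambda^{1-p}$.

Set $h^\lambda:=\vartheta(h^p)$. The map $s\mapsto\vartheta(s^p)$ has derivative $\min\{1,(s/\lambda)^{p-1}\}$. Hence $h^\lambda$ is convex and $1$-Lipschitz, and $h\le h^\lambda\le\max\{h,\lambda\}$.

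We use the inequality $|s+t|^p+|s-t|^p\le2|s|^p+2|t|^p$, valid for $1\le p\le2$. Together with concavity of $\vartheta$, it gives
$$\tfrac12\big(h^\lambda(z+e)+h^\lambda(z-e)\big)\le\vartheta\big(h(z)^p+h(e)^p\big)\le h^\lambda(z)+\lambda^{1-p}\|e\|^p.$$
Thus $\omega_{h^\lambda}(r)\le2\lambda^{1-p}r^p$.

Let $g$ be the indicator of a closed convex set, and let $\delta=\varepsilon^2/(32\beta)$. We run Algorithm 1 with two changes.

- If $F(x)\le16\delta$, return $x$. In this case $\mathcal D(x)\le16\delta$, because the model is nonnegative.
- Otherwise, compute $x^+$ by applying Lemma 4.2 to $h^\lambda$, with $\lambda=F(x)/2$.

In the second case, the modified objective agrees with $F$ at $x$. Consider its model at the midpoint between $x$ and the minimizer of $F(\cdot\,;x)$. Since $h$ is convex and nonnegative and $h^\lambda\le\max\{h,F(x)/2\}$, the value there is at most $F(x)-\frac12\mathcal D(x)$. Lemma 4.2 and $h\le h^\lambda$ therefore give
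$$F(x^+)\le F(x)-\tfrac14\mathcal D(x)+2\delta.$$
Under either stopping rule, the output has $\mathcal D(x)\le16\delta$. Hence $\|\mathcal G(x)\|\le\varepsilon$ by (3.1).

With $r=(\delta\lambda^{p-1}/2)^{1/p}$, the step from $x$ costs
$$\mathcal O\Big(1+\frac B\varepsilon\Big(\frac\delta{F(x)}\Big)^{1-1/p}\Big)$$
calls. There are $J\le1+\Delta/(2\delta)$ steps, and the $j$th step from the end starts at a value $F(x)\ge2\delta j$. Since $\sum_{j\le J}j^{1/p-1}\le2J^{1/p}$, the total cost is $\mathcal O(J+\frac B\varepsilon J^{1/p})$, as claimed. ∎

### 7.2 The lower bound

Keep $\tau$ and $T$ from Section 6. The first instance there has $m=1$, in which case $h=|\cdot|$. It therefore gives $\mathcal N(\varepsilon)\ge T$ here as well. Set
$$\kappa:=T^{1-1/p},\qquad r:=\beta\tau^2\kappa,\qquad K:=\lfloor B\tau/(3r)\rfloor.$$
Then $TB\tau/(3r)=\Theta(\frac B\varepsilon T^{1/p})$. As before, it suffices to show that $n$ calls are necessary when $K\ge1$.

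Let $H_d(y):=(\frac1d\sum_i|\sqrt d\,y_i|^p)^{1/p}$. These norms are $1$-Lipschitz and asymptotically radial, with $\bar H(1)=(\mathbb E|X|^p)^{1/p}\ge\frac34$. We apply Proposition 5.6 with $\eta=10^{-5}/\kappa$.

Let $m=2d$, and for $i=1,\dots,d$ define
$$c_i(x):=\tfrac{\beta\tau^2}2f(x/\tau),\qquad c_{d+i}(x):=\tfrac{r\sqrt d}\tau(Ax)_i.$$
The bounds on $\nabla c$ hold as in Section 6. The objective is $F(\tau y)=\beta\tau^2\Phi(y)$, where
$$\Phi:=\big(\tfrac12(f/2)^p+\tfrac12(\kappa P)^p\big)^{1/p}.$$
In particular $F\ge0$ and $F(0)\le\beta\tau^2T\le\Delta$, so the instance is valid.

Every subgradient of $F$ at $\tau y$ has the form $\beta\tau\zeta$, where
$$\zeta=\tfrac{\alpha_1}2\nabla f(y)+\alpha_2\kappa v,\qquad v\in\partial P(y),$$
$$\alpha_1=\tfrac12\Big(\frac{f}{2\Phi}\Big)^{p-1},\qquad\alpha_2=\tfrac12\Big(\frac{\kappa P}\Phi\Big)^{p-1}.$$
Here $f$, $P$ and $\Phi$ are evaluated at $y$, and both coefficients equal $\frac12$ when $p=1$. The value $\Phi$ lies between $\frac12\max\{f/2,\kappa P\}$ and $\max\{f/2,\kappa P\}$, so $\alpha_1,\alpha_2\le1$.

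Suppose that the method makes fewer than $n$ calls, and that $\tau y$ is within distance $\tau$ of its output. Assume for contradiction that $\|\zeta\|\le10^{-5}$. Part (1) of the proposition, followed by the triangle inequality, gives
$$\alpha_1\|\nabla f(y)\|\le2.4\cdot10^{-4},\qquad\alpha_2\kappa\|v\|\le10^{-3}.\tag{7.1}$$

If $\kappa P\ge f/2$, then $\alpha_2\ge\frac12$, and part (3) gives $\|v\|\ge\frac38$. Since $\kappa\ge1$, this contradicts (7.1).

If $\kappa P<f/2$, then $\alpha_1\ge\frac12$, so $\|\nabla f(y)\|\le\frac1{400}$. Part (2) now gives $\Phi\le f/2\le\frac32T$, together with $P\ge\frac38$ and $\|v\|\ge\frac38$. Therefore
$$\alpha_2\kappa\|v\|\ge\frac12\Big(\frac\kappa{4T}\Big)^{p-1}\kappa\cdot\frac38\ge\frac3{64},$$
where we used $\kappa^p=T^{p-1}$. This again contradicts (7.1).

Hence all subgradients within distance $\tau$ of the output have norm greater than $10^{-5}\beta\tau=10\varepsilon$. Thus (6.2) holds, and the proof of Theorem 3.2 is complete. ∎
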